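\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathds{R}}
\newcommand{\Z}{\mathds{Z}}
\newcommand{\E}{\mathds{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\spt}{spt}

\begin{document}

\title[Continuity of the ergodic constant]{Continuity of the constant in a viscous ergodic problem: the exponent $2m/(2m+1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the constant $c$ in the ergodic Hamilton-Jacobi-Bellman equation $H(x,\nabla u,D^2u)=c$ in $\R^m$ depends on the diffusion matrix. The diffusion is uniformly elliptic and $L$-Lipschitz, the drift is confining, the drift and the cost are measurable, and the data and the solutions grow polynomially. For $m\ge3$, a perturbation of the diffusion of size $\varepsilon$ in the uniform norm moves $c$ by at most $CL^{2m/(2m+1)}\varepsilon$. No smaller power of $L$ works for all ellipticity ratios: for each $0<s<2m/(2m+1)$ we construct smooth linear examples, with $L\to\infty$ and bounded ellipticity ratio, in which adding the viscosity $L^{-s}\Delta$ moves $c$ by at least $1$. Hence $c$ has no modulus of continuity independent of $L$, although it has one in the plane. The upper bound comes from an estimate of the Hessian in $L^{1/(m+1)}$ of the invariant measure.
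\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the dependence on the data of the constant $c$ in the ergodic problem
\begin{equation}\label{eq:hjb}
H(x,\nabla u,D^2u):=\min_{\alpha\in A}\{-\cL_\alpha u(x)+f(x,\alpha)\}=c\quad\text{in }\R^m,\qquad m\ge2,
\end{equation}
where $A$ is a compact subset of a Euclidean space and
\[
\cL_\alpha\varphi=a(x,\alpha):D^2\varphi+b(x,\alpha)\cdot\nabla\varphi .
\]
We write $M:M'=\tr(MM')$ and $|M|^2=M:M$ for symmetric matrices, and $\jx=1+|x|$. As in \cite{K}, $W^{r,2}$ is the space of functions with two derivatives in $L^r$. A \textit{solution} is a couple $(c,u)$ satisfying \eqref{eq:hjb} almost everywhere, with $u\in W^{m,2}_{\rm loc}(\R^m)$ of polynomial growth.

The data are Borel in $x$ and continuous in $\alpha$. We use the following assumptions, which are contained in (A1)--(A6) of Kouhkouh \cite{K}.
\begin{description}
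\item[H1] $|a(x,\alpha)-a(y,\alpha)|\le L|x-y|$, with $L\ge1$.
\item[H2] $a$ is symmetric and $\underline\Lambda I\le a\le\overline\Lambda I$, with $\underline\Lambda>0$.
\item[H3] $b(x,\alpha)\cdot x\le\gamma_1-\gamma_2|x|^\chi$ and $|b(x,\alpha)|\le K_b\jx^\theta$, with $\gamma_1,\gamma_2,\chi>0$ and $\theta\ge0$.
\item[H4] $|f(x,\alpha)|\le K_f\jx^d$, with $d\ge0$.
\end{description}
A constant is \textit{structural} if it depends only on $m$ and on the constants in (H2)--(H4). In particular, it does not depend on $L$.

The paper \cite{K} ends with a continuity estimate for $c$, motivated by homogenization and singular perturbations. That estimate is of H\"older type, it involves the derivatives of the perturbation of $a$, and its constant depends on the diffusion and on the invariant measures. We ask how far this dependence can be reduced. The answer is given by the exponent
\[
s_2:=0,\qquad s_m:=\frac{2m}{2m+1}\quad\text{for }m\ge3 .
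\]

The \textbf{main results} (Theorems \ref{thm:upper} and \ref{thm:lower}) can be summarized as follows.
{\itshape
\begin{enumerate}[label=(\roman*)]
\item (Upper bound) If two sets of data satisfy (H1)--(H4) and have solutions $(c,u)$ and $(\tilde c,\tilde u)$, then, with $C$ structural,
\[
|c-\tilde c|\le C\Big(L^{s_m}\sup|a-\tilde a|+\sup\frac{|b-\tilde b|}{\jx^\theta}+\sup\frac{|f-\tilde f|}{\jx^d}\Big).
\]
\item (Lower bound) Let $m\ge3$ and $0<s<s_m$. There are smooth uncontrolled data $(a_n,b,f)$ satisfying (H2)--(H4) with constants independent of $n$, and (H1) with constants $L_n\to\infty$, such that replacing $a_n$ by $a_n+L_n^{-s}I$ changes the ergodic constant by at least $1$.
\end{enumerate}}

Thus, from dimension three on, a vanishing amount of viscosity can have an effect of order one on an equation that is already uniformly elliptic. The ellipticity ratio in (ii) depends on $s$. So $s_m$ is the best exponent valid for all ratios; we do not determine the best exponent for a given ratio. We also do not address the existence of solutions in the nonlinear case.

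\textbf{Related results.} To our knowledge, neither a bound with a power of $L$ below $1$ for $m\geq3$ nor a lower bound as in (ii) appears in the literature.\\
\textbullet\quad\textbf{Continuity estimates.} For periodic Bellman and Isaacs equations, see \cite{AB,M1,M2}. For the robustness of ergodic control in the whole space, see \cite{PY}. In the linear case the question is that of the distance between invariant measures. The estimate of \cite{BRS}, which is the one used in \cite{K}, contains derivatives of $a-\tilde a$. These are removed in \cite{BS} for diffusions with Dini mean oscillation. The constants in such estimates depend on the regularity of the diffusion. Combining the energy inequality with the estimates of \cite{C} leads to the power $L^1$; see \eqref{eq:L2} below.\\
\textbullet\quad\textbf{Hessian estimates.} Lin \cite{Lin} bounded $D^2u$ in $L^\epsilon(\mathrm dx)$ with no regularity of $a$. His exponent necessarily degenerates with the ellipticity \cite{ASS,NT}. Escauriaza \cite{E} proved a weak type $(1,1)$ inequality with respect to adjoint solutions, for coefficients in VMO. Theorem \ref{thm:hessian} below uses the adjoint weight, has a constant independent of the regularity of $a$, and has the exponent $1/(m+1)$ for every ellipticity ratio.\\
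\textbullet\quad\textbf{Counterexamples.} Nadirashvili \cite{N} and Safonov \cite{S} showed that for $m\ge3$ solutions are unstable under almost everywhere convergence of the coefficients. In (ii) the difference of the coefficients is constant and tends to zero. Le, Sun and Tran \cite{LST} recently disproved the interior $L^1(\mathrm dx)$ gradient estimate in dimension three. Like them, we repeatedly insert a cell into regions where $u$ is quadratic. Our cell is different, since it must also control the invariant measure and reach the optimal rate.

Our method, for both bounds, is to regard the diffusion $X_t$ together with $u(X_t)$ as a process in $\R^{m+1}$. Without drift and cost it is a martingale, and it explores all $m+1$ directions wherever $D^2u\ne0$. For the upper bound, we test it against a convex function on $\R^{m+1}$ whose Monge-Amp\`ere measure sits on the graph of $u$. For the lower bound, we first design a martingale in $\R^{m+1}$, moving mostly along segments, and then project it to $\R^m$. When $m\ge3$, a generic projection keeps the segments apart.

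The paper is arranged as follows. \textbf{Section \ref{sec:survey}} lists the classical results that we use. \textbf{Section \ref{sec:prelim}} contains estimates on invariant measures and the tools for the construction. In \textbf{Section \ref{sec:main}} we prove the Hessian estimate, the upper bound and the lower bound.

\section{Survey of known results}\label{sec:survey}

From now on $\cL=a:D^2+b\cdot\nabla$ denotes a linear operator with Borel coefficients satisfying (H2). We write $B_r=B_r(0)$, and $tB$ for the concentric dilate of a ball $B$.

\subsection{Elliptic estimates}

\begin{theorem}[{\cite[Chapter 9]{GT}, \cite{T}}]\label{thm:linear}
Let $\Omega$ be a bounded domain, $|b|\le K$ in $\Omega$, and $w\in W^{m,2}_{\rm loc}(\Omega)\cap C(\overline\Omega)$. There are $C$ and $\vartheta<1$, depending only on $m,\underline\Lambda,\overline\Lambda,K$ and the diameter of $\Omega$, such that:
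\begin{enumerate}[label=(\roman*)]
\item $\sup_\Omega w\le\sup_{\partial\Omega}w+C\|(\cL w)^-\|_{L^m(\Omega)}$;
\item if $\Omega=2B$, then $\osc_Bw\le\vartheta\osc_{2B}w+C\|\cL w\|_{L^\infty(2B)}$;
\item if $\Omega=2B$ and $m=2$, then $\|w\|_{W^{2,2}(B)}\le C(\|w\|_{L^\infty(2B)}+\|\cL w\|_{L^\infty(2B)})$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{C,Sw}]\label{thm:caff}
Let $a(x,\alpha)$ satisfy (H2), and (H1) with $L=1$. If $u\in W^{m,2}_{\rm loc}(B_1)$ satisfies $|\max_\alpha a(x,\alpha):D^2u|\le K|\nabla u|+F$ a.e., with constants $K,F$, then
\[
\|\nabla u\|_{C^{1/2}(B_{1/2})}+\|D^2u\|_{L^{2m}(B_{1/2})}\le C(m,\underline\Lambda,\overline\Lambda,K)\,(\osc_{B_1}u+F).
\]
\end{theorem}

\subsection{Invariant measures}

A measure $\mu$ is \textit{invariant} for $\cL$ in an open set $\Omega$ if $\int\cL\varphi\dd\mu=0$ for all $\varphi\in C_0^\infty(\Omega)$.

\begin{theorem}[\cite{BKRS,PV}]\label{thm:inv}
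Let $\cL$ satisfy (H1)--(H3). It has a unique invariant probability measure $\mu$ in $\R^m$, and $\int\jx^q\dd\mu\le C_q$ for every $q$, with $C_q$ structural. If $a,b$ are smooth, then $\mu$ has a smooth positive density. If $f$ satisfies (H4), the problem $-\cL u+f=c$ has a solution with $c=\int f\dd\mu$.
\end{theorem}

\subsection{Three further tools}

\begin{theorem}[Bogovski\u{\i}; see {\cite[\S III.3]{G}}]\label{thm:bog}
Let $\Omega$ be a smooth bounded domain. There is a linear map, bounded in each norm $W^{2,k}$, that takes every $g\in C_0^\infty(\Omega)$ with $\int g=0$ to a field $V\in C_0^\infty(\Omega;\R^m)$ with $\dv V=g$.
\end{theorem}

\begin{theorem}[Runge property; \cite{Lax,Mal}]\label{thm:runge}
Let $\sigma$ be a smooth positive definite matrix field near a closed ball $\overline B$, and let $B'\Subset B$ be a ball. Every solution of $\sigma:D^2w=0$ in $B'$ is a limit, in $C^2_{\rm loc}(B')$, of solutions in $B$.
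\end{theorem}

\begin{theorem}[\cite{Br}]\label{thm:brenier}
Given distinct points $Y_1,\dots,Y_n\in\R^{m+1}$, there is a convex $1$-Lipschitz function $\Phi$ on $\R^{m+1}$ such that each subdifferential $\partial\Phi(Y_j)$ has at least $1/n$ times the volume of the unit ball.
\end{theorem}

Here $\Phi$ is the Legendre transform of the potential that transports the uniform law on the unit ball to the uniform law on the points.

\section{Preliminary results}\label{sec:prelim}

\subsection{Invariant measures as weights}

We call $(\cL,\mu)$ \textit{regular} in $\Omega$ if $a,b$ are smooth, $|b|\le K$, and $\mu$ is invariant in $\Omega$ with a smooth positive density $\rho$. In statements about regular couples, $C$ depends only on $m,\underline\Lambda,\overline\Lambda,K$. The next lemma is due to Bauman \cite{B} and Fabes and Stroock \cite{FS} when $b=0$. We include the short proof with a drift.

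\begin{lemma}\label{lem:weight}
Let $(\cL,\mu)$ be regular in $\Omega$.
\begin{enumerate}[label=(\roman*)]
\item For $0\le\zeta\in C_0^\infty(\Omega)$ and $w\in W^{m,2}_{\rm loc}(\Omega)$,
\begin{gather*}
\Big|\int\zeta^2\cL w\dd\mu\Big|\le C_\zeta\int_{\spt\zeta}(|w|+\zeta|\nabla w|)\dd\mu,\\
\int\zeta^2|\nabla w|^2\dd\mu\le C_\zeta\int_{\spt\zeta}(|w||\cL w|+w^2)\dd\mu .
\end{gather*}
\item If $B$ has radius at most $2$ and $4B\Subset\Omega$, then $\mu(2B)\le C\mu(B)$ and
\[
\int_B|g|\dd\mu\le C\mu(B)\Big(\frac1{|B|}\int_B|g|^m\dd x\Big)^{1/m}\quad\text{for all }g\in L^m(B).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), expand $\int\cL(\zeta^2w)\dd\mu=0$ and $\int\cL(\zeta^2w^2)\dd\mu=0$, and use Young's inequality.

For (ii), rescale so that $B=B_1$. For large $q$, the function $\psi=(16-|x|^2)_+^q$ satisfies $\cL\psi\ge0$ outside $B_1$, $\cL\psi\ge1$ in $B_2\setminus B_1$, and $\cL\psi\ge-C$ in $B_1$. Integration gives $\mu(B_2)\le C\mu(B_1)$. Now normalize $\mu(B_2)=1$ and let $0\le g\in C_0^\infty(B_1)$ with $\|g\|_{L^m}=1$. Solve $\cL w=-g$ in $B_2$ with zero boundary values. Theorem \ref{thm:linear}(i) gives $|w|\le C$. Then (i) gives $\int g\dd\mu\le C+C(\int g\dd\mu)^{1/2}$, so $\int g\dd\mu\le C$.
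\end{proof}

By Vitali's lemma, we fix a covering of $\R^m$ by balls $B^j=B_{r_j}(x_j)$, with $r_j=\frac1{20}\langle x_j\rangle^{-\theta}$, such that the balls $4B^j$ have bounded overlap. Let $\cL$ be smooth and satisfy (H1)--(H3), and let $\mu$ be its invariant probability. After rescaling $B^j$ to $B_1$, the couple $(\cL,\mu)$ is regular in $B_{10}$ with $K$ structural. The moment bounds and Lemma \ref{lem:weight}(ii) give, for every $q$,
\begin{equation}\label{eq:global}
\sum_j\langle x_j\rangle^q\mu(4B^j)\le C_q,\qquad\int|g|\dd\mu\le C_q\|\jx^{-q}g\|_{L^m(\R^m)},
\end{equation}
with $C_q$ structural.

We say that $w$ is \textit{tempered} if $\jx^{-q}(|w|+|\nabla w|+|D^2w|)\in L^m(\R^m)$ for some $q$. Under (H1)--(H4), solutions of \eqref{eq:hjb} are tempered. This follows from Theorem \ref{thm:caff}, applied on balls of radius $L^{-1}\jx^{-\theta}$.

\begin{lemma}\label{lem:approx}
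Let $\cL$ have Borel coefficients satisfying (H2) and (H3). There are smooth operators $\cL_k$ with Lipschitz diffusions, satisfying (H2) and (H3) with structural constants, whose invariant probabilities $\mu_k$ satisfy
\[
\int\cL_kw\dd\mu_k=0,\qquad\int|(\cL-\cL_k)w|\dd\mu_k\to0\quad\text{for every tempered }w.
\]
\end{lemma}

\begin{proof}
We may assume $\chi\le1$. Let $\zeta_k$ be a cutoff equal to $1$ on $B_k$, and let $\varphi_k$ be a mollifier. Put $a_k=a*\varphi_k$ and
\[
b_k=\zeta_k\,(b*\varphi_k)-(1-\zeta_k)\,x(1+|x|^2)^{-1/2}.
\]
If the support of $\varphi_k$ shrinks fast enough, (H3) holds with structural constants and $(a_k,b_k)\to(a,b)$ a.e. The identity follows by truncating $w$. The limit follows from \eqref{eq:global} and dominated convergence.
\end{proof}

\subsection{Stationary pairs}

For a symmetric matrix field or measure $\sigma$, put $\dv^2\sigma=\partial_i\partial_j\sigma^{ij}$. If $\dv^2\sigma=0$ and $\rho>0$, then $\rho\dd x$ is invariant for $(\sigma/\rho):D^2$. We shall build the invariant measure and the solution together.

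\begin{definition}
A \emph{pair} in an open set consists of a smooth positive definite field $\sigma$ and a smooth function $u$ such that
\[
\dv^2\sigma=0,\qquad\sigma:D^2u=0,\qquad D^2u\ne0\ \text{ at every point}.
\]
\end{definition}

In a pair, $D^2u$ has rank at least two. The basic example is $(I,Q)$, where
\[
Q(x):=x_1x_2 .
\]

\begin{lemma}\label{lem:transport}
Let $\Omega$ be a smooth bounded domain, and let $u\in C^\infty(\overline\Omega)$ have a Hessian of rank at least two everywhere. For each $g\in C_0^\infty(\Omega)$ with $\int g=0$, there is a symmetric field $\tau\in C_0^\infty(\Omega)$ with
\[
\dv^2\tau=0,\qquad\tau:D^2u=g.
\]
Moreover $\tau\to0$ smoothly if $g\to0$ smoothly and $D^2u$ converges smoothly to a field of rank at least two.
\end{lemma}

\begin{proof}
Let $\dv V=g$ as in Theorem \ref{thm:bog}, and let $M=D^2u$. By the rank condition, $|M|^2I-M^2$ is invertible. Put $W=(|M|^2I-M^2)^{-1}V$ and
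\[
P^{ijk}=M_{ij}W_k-\tfrac12(M_{ik}W_j+M_{jk}W_i),\qquad\tau^{ij}=\partial_kP^{ijk}.
\]
The full symmetrization of $P$ vanishes. Hence $\dv^2\tau=0$ and $P^{ijk}\partial_{ijk}u=0$. Since $P^{ijk}M_{ij}=V_k$, we get $\tau:D^2u=\partial_k(P^{ijk}M_{ij})=g$.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $(\sigma_k,u_k)$, $k\ge0$, be pairs in a ball $2B$. Suppose that $\sigma_k\to\sigma_0$ and $\nabla u_k\to\nabla u_0$ smoothly on the closure of $\Omega=\frac32B\setminus\overline B$. For large $k$ there is a pair in $2B$ that equals $(\sigma_k,u_k)$ on either prescribed side of $\Omega$, and $(\sigma_0,u_0+\text{constant})$ on the other side.
\end{lemma}

\begin{proof}
Adding constants, we may assume $u_k\to u_0$ on $\overline\Omega$. Interpolate between the two pairs with a fixed cutoff whose gradient is supported in $\Omega$, and call the result $(\sigma',u')$.

The function $g=\dv^2\sigma'\in C_0^\infty(\Omega)$ tends to zero. It is orthogonal to affine functions, because $\sigma'$ differs from $\sigma_0$ or from $\sigma_k$ by a compactly supported field. So $g=\dv V$ with $\int V=-\int xg=0$, and we can apply Theorem \ref{thm:bog} again to the components of $V$. After symmetrization we obtain $\tau'\in C_0^\infty(\Omega)$ with $\dv^2\tau'=g$ and $\tau'\to0$.

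Put $\sigma''=\sigma'-\tau'$. Then
\[
g':=\sigma'':D^2u'=\dv(\sigma''\nabla u'-u'\dv\sigma'')
\]
belongs to $C_0^\infty(\Omega)$ and tends to zero. Outside $\frac32B$, the vector field in parentheses is that of a pair defined in all of $2B$. Its flux therefore vanishes, and $\int g'=0$. Let $\tau$ be given by Lemma \ref{lem:transport} for $u'$ and $g'$. Then $(\sigma''-\tau,u')$ is a pair for large $k$.
\end{proof}

\subsection{Walks and their covariance measures}

Let $Y$ be a point of a segment with unit direction $\xi$. A \textit{split} of $Y$ is a jump to one of the two endpoints, with the law $\pi$ whose mean is $Y$. Let $\phi\ge0$ be the tent function on the segment with $\phi''=\pi-\delta_Y$. The matrix measure $\xi\otimes\xi\,\phi\,\mathcal H^1$ then has $\dv^2$ equal to $\pi-\delta_Y$.

A \textit{walk} is a martingale made of a bounded number of splits, along segments that may be chosen at random. Its \textit{covariance measure} $\Sigma$ is the expected sum of the corresponding matrix measures. Thus
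\begin{equation}\label{eq:walk}
\Sigma\ge0,\qquad\dv^2\Sigma=\text{final law}-\text{initial law}.
\end{equation}
To \textit{move $x_j$ to two values} means to split in the direction $e_j$. If all splits are of this kind, the walk is \textit{axial}, and $\Sigma$ is diagonal. A measure is \textit{thin} if it is a finite sum of measures $\xi\otimes\xi\,\phi\,\mathcal H^1$ on segments, where each $\phi\ge0$ is Lipschitz and vanishes at the endpoints.

The next two lemmas allow us to pass from thin measures to multiples of $I\dd x$, and back.

\begin{lemma}\label{lem:node}
There is an axial walk in $[-1,1]^m$, from $0$ to $\{\pm1\}^m$, whose covariance measure is the sum of a thin measure and a nonnegative diagonal measure supported in $[\frac14,\frac34]^m$. The segments of the first avoid the cube $\square:=(\frac12,\frac58)^m$. The second equals $c_mI\dd x$ on $\square$, with $c_m>0$.
\end{lemma}

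\begin{proof}
First move each coordinate in turn to $\pm\frac12$. If the position is now $p=(\frac12,\dots,\frac12)$, do the following in the coordinates $y=8(x-p)$, with $i$ uniform in $\{1,\dots,m\}$ and with independent $t_j$ uniform in $(0,1)$:
\begin{enumerate}[label=(\alph*)]
\item move $y_i$ to $\pm1$;
\item move each $y_j$, $j\ne i$, to $\pm t_j$;
\item move $y_i$ to $\pm2$;
\item move each $y_j$, $j\ne i$, to $\pm2$.
\end{enumerate}
Finally, in all cases, move each $x_j$ to $\pm1$.

The first and last stages form the thin part. Only the segments in (c) meet $\square=\{y\in(0,1)^m\}$. Given $i$, the coordinates $y_j$ with $j\ne i$ are uniform in $(-1,1)^{m-1}$ during (c). The average of the two tent functions, which peak at $y_i=\pm1$, equals $\frac12$ on $[-1,1]$. So (c) contributes a constant multiple of $e_i\otimes e_i\dd x$ on $\square$, with the same constant for every $i$.
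\end{proof}

\begin{lemma}\label{lem:port}
There is a nonnegative diagonal measure $\Sigma_0$ on $\R^m$ with $\dv^2\Sigma_0=0$, equal to $I\dd x$ outside a compact set, with the following property. In $(-2,2)^m$, it is the sum of the measures $e_i\otimes e_i\,\mathcal H^1$ on the lines of direction $e_i$ that meet $\{-1,0,1\}^m$, for $i=1,\dots,m$.
\end{lemma}

\begin{proof}
Let $\nu_0$ be Lebesgue measure on $[-2,2]^{m-1}$. Starting from $\nu_0$, move each coordinate to the two neighbouring integers. We obtain an atomic measure $\nu_1$, with mass $1$ at each point of $\{-1,0,1\}^{m-1}$, and a diagonal measure $\Psi\ge0$ with $\dv^2\Psi=\nu_1-\nu_0$. Similarly, moves as in (b) above give a diagonal $\Theta\ge0$ with $\dv^2\Theta=\varphi-\delta_0$, where $\varphi$ is the uniform density on $(-1,1)^{m-1}$. The signed diagonal measure $\Psi'=\Psi*\varphi+(\nu_0-\nu_1)*\Theta$ has compact support and satisfies
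\[
\dv^2\Psi'=\nu_1-\nu_0,\qquad\Psi'\le C_1I\dd x.
\]

Choose $\zeta\in C_0^\infty(\R)$ with $0\le\zeta\le1$, $\zeta=1$ on $[-3,3]$ and $|\zeta''|\le1/(mC_1)$. Write $\hat x_i$ for the coordinates other than $x_i$, and let $\Psi(\hat x_i)$ and $\Psi'(\hat x_i)$ act on $e_i^\perp$. Define
\[
\Sigma_0=I\dd x+\sum_{i=1}^m\Big[\zeta(x_i)(\nu_1-\nu_0)(\hat x_i)\,e_i\otimes e_i+(\zeta'')^-(x_i)\Psi(\hat x_i)-(\zeta'')^+(x_i)\Psi'(\hat x_i)\Big].
\]
Each bracket has $\dv^2=0$. The $j$-th diagonal entry of $\Sigma_0$ is at least
\[
1-\mathds 1_{[-2,2]^{m-1}}(\hat x_j)-C_1\sum_{i\ne j}(\zeta'')^+(x_i).
\]
This is nonnegative, since the two subtracted terms have disjoint supports and are at most $1$. In $(-2,2)^m$ only the terms containing $\nu_1$ remain.
\end{proof}

\subsection{From walks to pairs}

Points of $\R^{m+1}$ are written $(x,z)$. Let $U$ be smooth on an open set $O\subset\R^m$, with $\partial_i^2U=0$ for every $i$. The \textit{lift} of a diagonal measure $\Sigma=\sum_ig_i\,e_i\otimes e_i$ on $O$ is the image $\Sigma^U$ of $\sum_ig_i\,(e_i,\partial_iU)\otimes(e_i,\partial_iU)$ under $x\mapsto(x,U(x))$. For smooth $\Phi$,
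\begin{equation}\label{eq:lift}
\Sigma^U:D^2\Phi\quad\text{is the image of}\quad\Sigma:D^2[\Phi(\cdot,U(\cdot))].
\end{equation}
In particular, $\dv^2\Sigma^U$ is the image of $\dv^2\Sigma$. An axial walk $X$ in $O$ gives a walk $(X,U(X))$, whose covariance measure is the lift of that of $X$.

\begin{proposition}\label{prop:realize}
Let $m\ge3$, and let $O,U$ be as above. Let $\Sigma$ be a nonnegative diagonal Radon measure on $\R^m$ with $\spt\Sigma\subset O$, such that $\Sigma=I\dd x$ and $U=Q$ outside $B_{1/8}$. Let $\Sigma'$ be a thin measure in $B_{1/8}\times\R$ whose segments meet $O\times\R$ only on the graph of $U$. Assume
\[
\dv^2(\Sigma^U+\Sigma')=0\quad\text{in }\R^{m+1}.
\]
Let $\mathcal K\subset B_1$ be compact. Suppose that, on a neighbourhood of $\mathcal K$, the measure $\Sigma$ is a locally constant positive multiple of $I\dd x$ and no segment lies above. Then there are pairs $(\sigma_k,u_k)$ in $B_1$ with $\sigma_k\to\Sigma$ and $\nabla u_k\to\nabla U$ smoothly on $\mathcal K$.
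\end{proposition}

\begin{proof}
\textit{Step 1. (A generic projection)}\\
We use Whitney's projection argument. Let $S$ be the union of the segments and of the graph of $U$ over $F:=\spt\Sigma\cap\overline B_3$. Fix an open set $O'$ with $F\subset O'\Subset O$. For $v\in\R^m$ put $P(x,z)=x+zv$.

We claim that $P$ is injective on $S$ for almost every small $v$. Suppose that two distinct points $(x,z),(x',z')$ of $S$ have the same image. Then $z\ne z'$ and $|x-x'|=|v||z-z'|\le C|v|$. If $x\in O'$, both points lie on the graph of $U$ over a fixed compact subset of $O$. Then $|z-z'|\le C|x-x'|$, which is impossible for small $v$. The same holds if $x'\in O'$. So both points lie on segments, and $v=(x'-x)/(z-z')$. Such $v$ form a finite union of smooth images of two-dimensional sets. This set is negligible because $m\ge3$, and the claim follows.

Fix such a $v$. Let $\Sigma_v$ be the image under $P$ of the restriction of $P(\Sigma^U+\Sigma')P^\top$ to $S$. Then $\Sigma_v\ge0$, and $\dv^2\Sigma_v=0$ in $B_2$. Define $\bar u$ on $P(S)$ by $\bar u(P(x,z))=z$. It is affine on each projected segment.

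The map $x\mapsto x+U(x)v$ is a diffeomorphism on $O'$, so $U_v(x+U(x)v)=U(x)$ defines a smooth function $U_v$. Since $P$ is a homeomorphism on $S$, we have $\bar u=U_v$ near the image of any point of $S$ above $O'$. Near every other point, except for a finite set $\mathcal J$ of junctions, $P(S)$ lies in one line and $\bar u$ is affine. By a partition of unity, $\bar u$ extends to a bounded smooth function on $\R^m\setminus\mathcal J$ that equals $U_v$ near the projected graph over $F$. By \eqref{eq:lift} with $\Phi=U_v\circ P$, the part of $\Sigma_v$ coming from $\Sigma^U$ has zero contraction with $D^2\bar u$.

\textit{Step 2. (Smoothing)}\\
Let $\varphi_\eta$ be an even mollifier and $\sigma_\eta=\Sigma_v*\varphi_\eta+\eta I$. Solve $\sigma_\eta:D^2u_\eta=0$ in $B_{3/2}$ with $u_\eta=\bar u$ on the boundary.

To compare $u_\eta$ with $\bar u$, fix $\zeta\in C_0^\infty(B_1)$ with $0\le\zeta\le1$ and $\zeta=1$ near $0$. For small $\delta$, the function
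\[
\bar u_\delta=\bar u+\sum_{p\in\mathcal J}\zeta\Big(\frac{\cdot-p}\delta\Big)\big(\bar u(p)-\bar u\big)
\]
is smooth. On a projected segment $e$, with weight $\phi_e$, put $g_e=(\bar u_\delta-\bar u)|_e$. Then $g_e'$ is bounded uniformly in $\delta$ and supported on a set of length $O(\delta)$. Moreover,
\[
\Sigma_v:D^2\bar u_\delta=\sum_e\phi_e\,g_e''\,\mathcal H^1|_e .
\]

Let $w=u_\eta-\bar u_\delta$. By the maximum principle, it is bounded uniformly in $\eta$ and $\delta$. Since $w^2$ and its gradient vanish on $\partial B_{3/2}$, we have $\int\sigma_\eta:D^2(w^2)=0$. That is,
\[
\mathcal E:=\int_{B_{3/2}}\sigma_\eta\nabla w\cdot\nabla w=\int_{B_{3/2}}w\,\sigma_\eta:D^2\bar u_\delta .
\]
For fixed $\delta$, the uniform continuity of $D^2\bar u_\delta$ gives $\sigma_\eta:D^2\bar u_\delta-(\Sigma_v:D^2\bar u_\delta)*\varphi_\eta\to0$ in $L^1(B_{3/2})$ as $\eta\to0$. Put $W=w*\varphi_\eta$. By Jensen's inequality, $\sum_e\int_e\phi_e|W'|^2\le\mathcal E$. Integrating by parts on each segment, we obtain
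\[
\mathcal E=o(1)-\sum_e\int_e(W'\phi_e+W\phi_e')\,g_e'\le o(1)+C\sqrt\delta\,(\sqrt{\mathcal E}+1).
\]
Hence $\lim_{\delta\to0}\limsup_{\eta\to0}\mathcal E=0$.

Near $\mathcal K$ and for small $v$, the measure $\Sigma_v$ is smooth and positive definite, and $\bar u_\delta=U_v$. Therefore $\nabla u_\eta\to\nabla U_v$ there, first in $L^2$ and then smoothly by interior estimates. Also $\sigma_\eta\to\Sigma_v$ smoothly there. Finally $(\Sigma_v,U_v)\to(\Sigma,U)$ smoothly near $\mathcal K$ as $v\to0$.

\textit{Step 3. (Removing the zeros of the Hessian)}\\
It remains to perturb $u_\eta$ by an arbitrarily small solution so that its Hessian has no zero in $\overline B_1$. We argue as Greene and Wu \cite{GW} do for harmonic embeddings. Let $x\in\overline B_1$ and $\sigma_\eta(x):M=0$. Solve the equation in a small ball around $x$, with the boundary values of a quadratic of Hessian $M$. By Schauder's estimates, the Hessian at $x$ tends to $M$ as the radius shrinks. By Theorem \ref{thm:runge}, the Hessians at $x$ of solutions in $B_{3/2}$ therefore fill the hyperplane $\sigma_\eta(x)^\perp$.

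By compactness, there are solutions $w_1,\dots,w_J$ whose Hessians span this hyperplane at every $x$ near $\overline B_1$. The set of $(x,t)$ with $D^2(u_\eta+\sum_jt_jw_j)(x)=0$ is then a manifold of codimension $\frac{m(m+1)}2-1>m$. Its projection on $t\in\R^J$ is negligible, so almost every small $t$ will do. A diagonal choice of $v,\eta,t$ ends the proof.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{The Hessian estimate}

\begin{theorem}\label{thm:hessian}
Let $(\cL,\mu)$ be regular in $B_2$, with $\mu(B_2)\le1$. For every $u\in W^{m,2}_{\rm loc}(B_2)$,
\[
\Big(\int_{B_1}|D^2u|^{\frac1{m+1}}\dd\mu\Big)^{m+1}\le C\Big(\sup_{B_2}|u|+\int_{B_2}|\cL u|\dd\mu\Big),
\]
where $C$ depends only on $m,\underline\Lambda,\overline\Lambda$ and $K$.
\end{theorem}

\begin{proof}
The argument uses only a compact subset of $B_2$, so we may assume that $u$ is smooth. We normalize the bracket on the right to be $1$. By Lemma \ref{lem:weight}(i), $\int_{B_{7/4}}|\nabla u|\dd\mu\le C$, and hence $\int_{B_{7/4}}|a:D^2u|\dd\mu\le C$. It is therefore enough to integrate over the open set
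\[
\Omega=\{y\in B_1:\ |a:D^2u|<\tfrac12\underline\Lambda|D^2u|\}.
\]

\textit{Step 1. (Convex test functions)}\\
Let $\Phi$ be smooth, convex and $1$-Lipschitz on $\R^{m+1}$, with $\Phi(0)=0$. Put $v(x)=\Phi(x,u(x))$. Then $D^2v=T+\Phi_zD^2u$ with $T\ge0$, and
\[
a:T=\cL v-\Phi_z\cL u-b\cdot\nabla_x\Phi .
\]
Since $|v|\le3$ and $|\nabla v|\le1+|\nabla u|$, Lemma \ref{lem:weight}(i) gives
\begin{equation}\label{eq:T}
\int_{B_{3/2}}\tr T\dd\mu\le C.
\end{equation}

\textit{Step 2. (A quantitative Jensen inequality)}\\
Let $\xi$ be uniform on the unit sphere of $\R^m$. Let $q$ be a harmonic quadratic form with $\E\, q(\xi)^2=1/m$, and put $W(x)=(x,q(x))$. We claim that there is $\eta=\eta(m)\in(0,1)$ such that every convex $\Psi$ on $\R^{m+1}$ satisfies
\begin{equation}\label{eq:jensen}
J(\Psi):=\E\,\Psi(W(\xi))-\E\,\Psi(W(\eta\xi))\ge C^{-1}|\partial\Psi(0)|^{\frac1{m+1}}.
\end{equation}

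Both $W(\xi)$ and $W(\eta\xi)$ are centered, so neither side changes when an affine function is added to $\Psi$. The covariance of $W(\xi)$ is $I/m$. We may thus assume $\Psi(0)=0$ and $\E[W(\xi)\Psi(W(\xi))]=0$. Put $\kappa=\E\,\Psi(W(\xi))\ge0$. If $|e|\le r_0$, with $r_0=r_0(m)$ small, then $1+m\,e\cdot W(\xi)$ is a probability density under which $W(\xi)$ has mean $e$. Jensen's inequality gives $\Psi(e)\le\kappa$.

It follows that $\partial\Psi(0)$ lies in the closed ball of radius $\kappa/r_0$. By convexity, it also follows that $\Psi(e)\le\kappa/2$ for $|e|\le r_0/2$. Choose $\eta$ so that $|W(\eta\xi)|\le r_0/2$. Then $J(\Psi)\ge\kappa/2$, which proves \eqref{eq:jensen}.

\textit{Step 3. (Localization)}\\
Let $y\in\Omega$ and $M=D^2u(y)$. Let $S$ be the positive square root of
\[
a(y)-\frac{a(y):M}{|M|^2}M .
\]
This matrix has eigenvalues in $[\underline\Lambda/2,2\overline\Lambda]$, and $S^2:M=0$. So $\frac12MSx\cdot Sx=h\,q(x)$, with $q$ as in Step 2 and $h\ge|M|/C$. For small $r>0$, define $Y=(y,u(y))$ and
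\[
\mathsf A(x,t)=\big(rSx,\ r\nabla u(y)\cdot Sx+r^2ht\big),\qquad\Psi_y=\Phi(Y+\mathsf A\,\cdot).
\]
Then
\begin{equation}\label{eq:det}
|\partial\Psi_y(0)|=|\det\mathsf A|\,|\partial\Phi(Y)|\ge C^{-1}r^{m+2}|M|\,|\partial\Phi(Y)|.
\end{equation}

In what follows, the terms $O(\cdot)$ may depend on $u$ and $\rho$, but not on $y$ or $\Phi$. For $|x|\le1$, the function $w(x)=v(y+rSx)$ satisfies
\[
w(x)=\Psi_y(W(x))+O(r^3),\qquad\Delta w(x)\le Cr^2\tr T(y+rSx)+O(r^3),
\]
where we used $S^2:M=0$. The difference between the means of $w$ on the spheres of radii $1$ and $\eta$ is the integral of $\Delta w$ against a bounded nonnegative kernel on $B_1$. With $r'=(2\overline\Lambda)^{1/2}r$, we get
\[
J(\Psi_y)\le Cr^{2-m}\int_{B_{r'}(y)}\tr T\dd x+O(r^3).
\]

\textit{Step 4. (Summation)}\\
Let $y$ run through $\Omega_r=\Omega\cap2r'\Z^m$. For small $r$, the balls $B_{r'}(y)$ are disjoint subsets of $B_{3/2}$, and $\rho(y)\le2\rho$ on $B_{r'}(y)$. By \eqref{eq:T},
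\[
\sum_{y\in\Omega_r}\rho(y)\,r^{m-2}J(\Psi_y)\le C+O(r).
\]
By uniform approximation, this holds for every convex $1$-Lipschitz $\Phi$. The set $\Omega_r$ has at most $Cr^{-m}$ points. So Theorem \ref{thm:brenier} gives a $\Phi$ with $|\partial\Phi(Y)|\ge r^m/C$ for all $y\in\Omega_r$. For this $\Phi$, \eqref{eq:jensen} and \eqref{eq:det} yield $J(\Psi_y)\ge C^{-1}r^2|D^2u(y)|^{1/(m+1)}$. Therefore
\[
\sum_{y\in\Omega_r}r^m\rho(y)\,|D^2u(y)|^{\frac1{m+1}}\le C+O(r).
\]
Since $\Omega$ is open, Fatou's lemma gives the result as $r\to0$.
\end{proof}

For solutions of Bellman equations we can interpolate with an $L^2$ bound. We set
\[
\gamma:=\frac{m+1}{2m+1}\in\Big(\frac12,1\Big).
\]

\begin{proposition}\label{prop:local}
Let $a(x,\alpha)$ satisfy (H1) and (H2). Let $u\in W^{m,2}_{\rm loc}(B_{10})$ satisfy $|u|\le1$ and $|\max_\alpha a(x,\alpha):D^2u|\le K|\nabla u|+1$. Let $(\cL,\mu)$ be any regular couple in $B_{10}$ with $\mu(B_4)=1$. Then
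\[
\int_{B_1}\Big(L^{-\frac{2m}{2m+1}}|D^2u|+|\nabla u|\Big)\dd\mu\le C\mathcal D^\gamma,\qquad\mathcal D:=1+\int_{B_4}|\cL u|\dd\mu ,
\]
with $C$ independent of $L$.
\end{proposition}

\begin{proof}
Put $g=1+|\nabla u|$. Lemma \ref{lem:weight}(i) gives $\int_{B_2}g^2\dd\mu\le C\mathcal D$, which settles the gradient term.

Let $B$ be a ball with center in $B_1$ and radius $r=1/(4L)$. For $B_t(y)\subset4B$, Theorem \ref{thm:caff} gives, after rescaling,
\begin{equation}\label{eq:scaled}
t^{\frac12}[\nabla u]_{C^{1/2}(B_{t/2}(y))}+t\Big(t^{-m}\int_{B_{t/2}(y)}|D^2u|^{2m}\dd x\Big)^{\frac1{2m}}\le C\sup_{B_t(y)}g .
\end{equation}
By the doubling property, $\mu(B_t(y))\ge C^{-1}(t/r)^{2q}\mu(4B)$ for such balls, with $q$ depending only on $m,\underline\Lambda,\overline\Lambda,K$.

Let $y\in4B$ maximize $\operatorname{dist}(y,\partial(4B))^q\,g(y)$, and let $t$ be half of this distance. Then $g\le2^qg(y)$ on $B_t(y)$. By \eqref{eq:scaled}, $g\ge g(y)/2$ on $B_{t/C}(y)$. Hence
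\[
\mu(4B)\sup_{2B}g^2\le\mu(4B)(t/r)^{2q}g(y)^2\le C\int_{4B}g^2\dd\mu .
\]
Now apply Lemma \ref{lem:weight}(ii) to $|D^2u|^2$, and \eqref{eq:scaled} to the ball $2B$. This gives $\int_B|D^2u|^2\dd\mu\le CL^2\int_{4B}g^2\dd\mu$. Summing over a covering of $B_1$ in which the balls $4B$ have bounded overlap, we find
\begin{equation}\label{eq:L2}
\int_{B_1}|D^2u|^2\dd\mu\le CL^2\mathcal D .
\end{equation}
Finally, $1=\frac\gamma{m+1}+2(1-\gamma)$. H\"older's inequality, Theorem \ref{thm:hessian} and \eqref{eq:L2} give
\[
\int_{B_1}|D^2u|\dd\mu\le C\,\mathcal D^{\frac\gamma{m+1}}(L^2\mathcal D)^{1-\gamma}=CL^{\frac{2m}{2m+1}}\mathcal D^\gamma .\qedhere
\]
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{thm:upper}
Let $(a,b,f)$ and $(\tilde a,\tilde b,\tilde f)$ satisfy (H1)--(H4), with the same control set. Let $(c,u)$ and $(\tilde c,\tilde u)$ be solutions of the corresponding problems \eqref{eq:hjb}. Then $|c-\tilde c|\le C\varepsilon$, where $C$ is structural and
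\[
\varepsilon:=L^{s_m}\sup_{x,\alpha}|a-\tilde a|+\sup_{x,\alpha}\frac{|b-\tilde b|}{\jx^\theta}+\sup_{x,\alpha}\frac{|f-\tilde f|}{\jx^d}.
\]
\end{theorem}

\begin{proof}
\textit{Step 1. (Bounds on $c$ and $u$)}\\
Normalize $u(0)=0$. A measurable selection gives a feedback $\alpha(\cdot)$ with $\cL_\alpha u=f_\alpha-c$ a.e., where $f_\alpha=f(\cdot,\alpha(\cdot))$. Lemma \ref{lem:approx}, applied to $\cL_\alpha$, gives $c=\lim_k\int f_\alpha\dd\mu_k$. So $|c|\le C$, and likewise $|\tilde c|\le C$.

By (H2)--(H4), there are structural $R,\delta>0$ such that
\[
\cL_\alpha|x|^{d+2}\le-|f_\alpha-c|,\qquad\cL_\alpha e^{\delta|x|^\chi}\le0\qquad\text{for }|x|\ge R.
\]
For $\eta>0$, the functions $\pm u-|x|^{d+2}-\eta e^{\delta|x|^\chi}$ are subsolutions outside $B_R$ and tend to $-\infty$. Applying the maximum principle and letting $\eta\to0$, we obtain
\[
\inf_{B_R}u-|x|^{d+2}\le u(x)\le\sup_{B_R}u+|x|^{d+2}.
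\]
In particular $\osc_{B_{2R}}u\le\osc_{B_R}u+C$. Theorem \ref{thm:linear}(ii) now gives $\osc_{B_R}u\le C$. Hence $|u|\le C\jx^{d+2}$, with $C$ structural.

\textit{Step 2. (An integral bound)}\\
Let $\cL$ be a smooth operator with Lipschitz diffusion, satisfying (H2) and (H3) with structural constants. Let $\mu$ be its invariant probability. We claim that
\begin{equation}\label{eq:integral}
\int\big(L^{-s_m}|D^2u|+\jx^\theta|\nabla u|\big)\dd\mu\le C\Big(1+\int|\cL u|\dd\mu\Big)^\gamma .
\end{equation}
If $m=2$, apply Theorem \ref{thm:linear}(iii) to $\cL_\alpha$ on the rescaled balls $B^j$. Together with Step 1 and \eqref{eq:global}, this bounds the left side by $C$.

If $m\ge3$, apply Proposition \ref{prop:local} to $u(x_j+r_j\,\cdot)/(C\langle x_j\rangle^{d+2})$. For some structural $q$, the integral over $B^j$ is then at most
\[
C\langle x_j\rangle^q\,\mu(4B^j)^{1-\gamma}\Big(\int_{4B^j}(1+|\cL u|)\dd\mu\Big)^\gamma .
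\]
Summing over $j$ with H\"older's inequality and \eqref{eq:global} proves \eqref{eq:integral}.

\textit{Step 3. (Comparison)}\\
By Step 1 we may assume $\varepsilon\le1$. Put
\[
E=\varepsilon\big(L^{-s_m}|D^2u|+\jx^\theta|\nabla u|+\jx^d\big).
\]
Let $\beta(\cdot)$ be a minimizing feedback for $\tilde u$ if $c\ge\tilde c$, and for $u$ otherwise. Put $\cL=\tilde\cL_\beta$. The two equations give
\[
\tilde f_\beta-\cL u\ge c-E,\qquad\tilde f_\beta-\cL\tilde u\ge\tilde c .
\]
If $c\ge\tilde c$, the second inequality is an equality. If $c<\tilde c$, we also have $\tilde f_\beta-\cL u\le c+E$. Let $\cL_k,\mu_k$ be given by Lemma \ref{lem:approx} for $\cL$. Since $\int\cL(u-\tilde u)\dd\mu_k\to0$, in both cases
\[
|c-\tilde c|\le\int E\dd\mu_k+o(1).
\]

Let $\mathcal D_k=1+\int|\cL_ku|\dd\mu_k$. By \eqref{eq:integral}, $\int E\dd\mu_k\le C\varepsilon\mathcal D_k^\gamma$. On the other hand, $\int\cL_ku\dd\mu_k=0$ and $\cL u\le C\jx^d+E$. Therefore
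\[
\mathcal D_k=1+2\int(\cL_ku)^+\dd\mu_k\le C+C\mathcal D_k^\gamma+o(1).
\]
Since $\gamma<1$, we get $\limsup_k\mathcal D_k\le C$, and the theorem follows.
\end{proof}

\subsection{The lower bound}

We begin with one cell of the construction. In it, $u$ acts as a counter with about $N^m$ values, which are stored in the position modulo a lattice of period $2N$. Each step of the counter takes a time of order $N$. Running through all its values therefore takes a time of order $N^{2m+1}$, during which the position moves by $N^{m+1/2}$. The exponent $s_m$ is the ratio of $m$ to $m+\frac12$.

\begin{proposition}\label{prop:cell}
Let $m\ge3$. There is $c_0=c_0(m)>0$ with the following property. For every odd $N\ge3$ there are a pair $(\sigma,u)$ in $\R^m$, equal to $(I,Q)$ outside $B_{1/2}$, and finitely many balls $B^\nu=B_\ell(x_\nu)\Subset B_{1/2}$ with disjoint closures, such that
\[
\sigma=\beta_\nu I,\qquad D^2u=h\,D^2Q\qquad\text{in }B^\nu,
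\]
where the constants $\ell,h,\beta_\nu>0$ satisfy
\begin{equation}\label{eq:cell}
\ell\ge c_0N^{-m-\frac12},\qquad h\ge c_0N^{m+1},\qquad\ell^m\sum_\nu\beta_\nu\ge c_0N^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
Put
\[
G=\frac{N^m-1}2,\qquad R=8\big\lceil G\sqrt{7mN}\,\big\rceil,\qquad\lambda=\frac{4G}{R^2}.
\]

\textit{Step 1. (The counter)}\\
List the points of $\{0,2,\dots,2N-2\}^m$ as $y_{-G},\dots,y_G$, with consecutive points at distance $2$, and translate them so that $y_0=0$. A \textit{station} is a point $(y,k)\in\R^{m+1}$ with $y\in y_k+2N\Z^m$. Each $y\in2\Z^m$ lies below exactly one station.

From a station $(y,k)$ with $|k|<G$, one \textit{round} consists of two stages.
\begin{enumerate}[label=(\alph*)]
\item Run the walk of Lemma \ref{lem:node}, translated to $y$ and lifted to the graph $z=k+Q(x-y)$. It ends with $x\in y+\{\pm1\}^m$ and $z=k'\in\{k-1,k+1\}$.
\item Keeping $z=k'$, move each $x_j$ to the two neighbouring points of $(y_{k'})_j+2N\Z$.
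\end{enumerate}
The round ends at a station. In (b), one of the two points is within distance $3$, so each split has variance at most $6N$. Thus a round has variance $1$ in $z$, and total variance at most $m+6mN\le7mN$ in $x$.

Start from the origin, and perform rounds until $|z|=G$, or $|x|\ge R/8$, or $\lfloor G^2/4\rfloor$ rounds are completed. By Chebyshev's inequality, each of the first two events has probability at most $\frac14$. Let $n_y$ be the expected number of rounds started above $y$. Then
\begin{equation}\label{eq:visits}
\sum_yn_y\ge\tfrac12\lfloor G^2/4\rfloor\ge G^2/10 .
\end{equation}
So far the walk has stayed in $\{|x|_\infty\le R/4,\ |z|\le G\}$.

\textit{Step 2. (The exit)}\\
Next move $x_3,\dots,x_m$ to $\pm R$. The point $(x_1,x_2,z)$ lies in the tetrahedron with vertices $(\epsilon_1R,\epsilon_2R,4G\epsilon_1\epsilon_2)$, $\epsilon_i=\pm1$. Indeed, its barycentric coordinates are
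\[
\frac14\Big(1+\frac{\epsilon_1x_1}R+\frac{\epsilon_2x_2}R+\frac{\epsilon_1\epsilon_2z}{4G}\Big)>0 .
\]
Split it along a segment joining two opposite edges, and then along the edge reached. The walk now ends in the set $\{(x,\lambda Q(x)):x\in\{\pm R\}^m\}$.

Its final law is uniform on this set. To see this, note that every split changes either only $(x_1,x_2,z)$, or only one $x_j$ with $j\ge3$. So the product of one of $1,x_1,x_2,z$ with a squarefree monomial in $x_3,\dots,x_m$ is a martingale. Since $z=\lambda x_1x_2$ at the end, every nonconstant squarefree monomial in $x$ has final mean zero. We denote by $\Sigma_1$ the covariance measure of the whole walk.

\textit{Step 3. (Closing the construction)}\\
Dilate the measure of Lemma \ref{lem:port} by $R$, keeping it equal to $I\dd x$ at infinity, and call it $\Sigma_0^R$. Its lines in $(-2R,2R)^m$ have weight $R^{m-1}$. Let $\Sigma_2$ be the covariance measure of the walk in $\R^m$ that starts at $0$ and moves each coordinate in turn to $\pm R$. It lies on these lines with weight at most $R/2$. Hence $\Sigma_0^R-R^{m-2}\Sigma_2\ge0$. By \eqref{eq:walk}, \eqref{eq:lift} and Step 2, the nonnegative measure
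\[
\widehat\Sigma=(\Sigma_0^R-R^{m-2}\Sigma_2)^{\lambda Q}+R^{m-2}\Sigma_1
\]
satisfies $\dv^2\widehat\Sigma=0$ in $\R^{m+1}$.

We check that, up to scaling, $\widehat\Sigma$ has the form required in Proposition \ref{prop:realize}. Let $O$ be the disjoint union of $\{|x|_\infty>R\}$ and of the cubes $y+(0,1)^m$ with $n_y>0$. Put $U=\lambda Q$ on the first set. On the cube of the station $(y,k)$, put $U=k+Q(\cdot-y)$. The thin part $\Sigma'$ consists of:
\begin{itemize}
\item the thin parts of the stages (a);
\item the stages (b) and the exit;
\item the lifted lines of $\Sigma_0^R-R^{m-2}\Sigma_2$, multiplied by a cutoff supported in $(-2R,2R)^m$ and equal to $1$ on $[-\frac32R,\frac32R]^m$.
\end{itemize}
The remainder is the lift $\Sigma^U$ of a nonnegative diagonal measure supported in $O$.

Above $\{|x|_\infty>R\}$, all segments lie on the graph of $\lambda Q$. The stage (a) at $y$ stays in $y+[-1,1]^m$. So it meets no cube of $O$ other than its own, and there it lies on the graph of $U$. Along every remaining segment some coordinate $x_j$ is a constant integer, so the segment avoids all the cubes. Finally, no segment lies above $y+\square$, and there
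\[
\Sigma=\beta_yI\dd x,\qquad\beta_y=c_mR^{m-2}n_y .
\]

\textit{Step 4. (Scaling and gluing)}\\
Divide $x$ by $C_0R$, with $C_0=C_0(m)$ large, and divide $z$ by $\lambda C_0^2R^2$. Multiply the measure by a constant, so that $\Sigma=I\dd x$ and $U=Q$ outside $B_{1/8}$. On the images of the cubes $y+\square$ we still have $\Sigma=\beta_yI\dd x$, and now $D^2U=h\,D^2Q$ with $h=1/\lambda$. Each of these cubes compactly contains a ball $2B^\nu$, where $B^\nu$ has radius $\ell=1/(40C_0R)$.

Apply Proposition \ref{prop:realize}, with $\mathcal K$ the union of the closed balls $2\overline B{}^\nu$ and of $\{\frac14\le|x|\le\frac38\}$. By Lemma \ref{lem:glue}, we can replace the resulting pair by $(\beta_\nu I,U+\text{constant})$ inside each $B^\nu$, and by $(I,Q+\text{constant})$ outside $B_{3/8}$. We subtract the last constant. Since $G\asymp N^m$ and $R\asymp G\sqrt N$, and in view of \eqref{eq:visits},
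\[
\ell\asymp N^{-m-\frac12},\qquad h=\frac{R^2}{4G}\asymp N^{m+1},\qquad\ell^m\sum_\nu\beta_\nu\gtrsim\frac{G^2}{R^2}\asymp\frac1N,
\]
with constants depending only on $m$.
\end{proof}

For uncontrolled data, we write $c(a,b,f)$ for the ergodic constant given by Theorem \ref{thm:inv}.

\begin{theorem}\label{thm:lower}
Let $m\ge3$ and $0<s<\frac{2m}{2m+1}$. There exist a smooth drift $b$ with $b(x)=-x$ outside $B_2$, a cost $f\in C_0^\infty(\R^m)$, numbers $L_n\to\infty$, and smooth matrix fields $a_n$ equal to $I$ outside $B_1$, such that:
\begin{enumerate}[label=(\roman*)]
\item the $a_n$ satisfy (H2) with constants independent of $n$;
\item $a_n$ is $L_n$-Lipschitz;
\item $c(a_n,b,f)-c(a_n+L_n^{-s}I,\,b,f)\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the cell of Proposition \ref{prop:cell} and put $\Gamma=h\,\ell^m\sum_\nu\beta_\nu$. By \eqref{eq:cell}, $\Gamma\ell^s\ge c_0^{2+s}N^{m-s(m+1/2)}$. We fix $N$ so large that
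\begin{equation}\label{eq:gain}
\Gamma\ell^s>1 .
\end{equation}
From now on constants may depend on the cell, but not on $n$.

\textit{Step 1. (Two corrections in the cell)}\\
The function $u-Q$ is nonzero and compactly supported. So $\Delta u$ has integral zero and is not identically zero, and it must be positive somewhere. It vanishes in the balls $B^\nu$ and outside $B_{1/2}$. We can therefore choose a smooth $\rho>0$, equal to $1$ outside $B_{1/2}$ and to $\beta_\nu$ in $B^\nu$, with
\[
\kappa:=\int\rho\,\Delta u\dd x>0 .
\]

Fix $\phi\in C_0^\infty(B_1\setminus\overline B_{1/2})$ with $\int\phi=1$. Put $T_\nu(x)=(x-x_\nu)/\ell$ and $\Omega=B_1\setminus\bigcup_\nu\frac12\overline B{}^\nu$. Lemma \ref{lem:transport} gives $\tau',\tau''\in C_0^\infty(\Omega)$ with $\dv^2\tau'=\dv^2\tau''=0$ and
\begin{equation}\label{eq:corr}
\tau':D^2u=\kappa\phi-\rho\,\Delta u,\qquad\tau'':D^2u=\Gamma\phi-h\sum_\nu\beta_\nu\,\phi\circ T_\nu .
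\end{equation}

\textit{Step 2. (Iteration)}\\
Start from $(\sigma_0,\rho_0,u_0)=(I,1,Q)$, $\tau_0=0$ and $k_0=0$. Outside the balls $B^\nu$, put $(\sigma_{n+1},\rho_{n+1},u_{n+1})=(\sigma,\rho,u)$. In $B^\nu$, put
\[
\sigma_{n+1}=\beta_\nu\,\sigma_n\circ T_\nu,\quad\rho_{n+1}=\beta_\nu\,\rho_n\circ T_\nu,\quad u_{n+1}=u+h\ell^2\,(u_n-Q)\circ T_\nu .
\]
Finally, define
\[
\tau_{n+1}=\tau'+k_n\tau''+\sum_\nu\beta_\nu\,\tau_n\circ T_\nu,\qquad k_{n+1}=\Gamma k_n+\kappa .
\]

By induction, $(\sigma_n,\rho_n,u_n)$ is smooth and equals $(I,1,Q)$ outside $B_{1/2}$, and $(\sigma_n,u_n)$ is a pair. Also $\tau_n\in C_0^\infty(B_1)$ and $\dv^2\tau_n=0$. We have $u_{n+1}=u$ in $\Omega$, and $D^2u_{n+1}=h\,(D^2u_n)\circ T_\nu$ in $B^\nu$. We claim that
\begin{equation}\label{eq:key}
\tau_n:D^2u_n+\rho_n\Delta u_n=k_n\phi .
\end{equation}
This is clear for $n=0$. If it holds for $n$, the left side for $n+1$ equals
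\[
(\tau'+k_n\tau''):D^2u+\rho\,\Delta u+k_nh\sum_\nu\beta_\nu\,\phi\circ T_\nu ,
\]
which is $(\kappa+\Gamma k_n)\phi$ by \eqref{eq:corr}.

\textit{Step 3. (Uniform bounds)}\\
The sequence $k_n$ increases, and $k_n\ge\kappa\Gamma^{n-1}$ for $n\geq1$. Outside the balls $\frac12B^\nu$ we have $\sigma_{n+1}=\sigma$ and $\rho_{n+1}=\rho$. There, for $n\ge1$,
\[
\tau_{n+1}=\tau'+k_n\tau''+\sum_\nu\beta_\nu\,(\tau'+k_{n-1}\tau'')\circ T_\nu ,
\]
and this has $C^1$ norm at most $Ck_{n+1}$. Inside $\frac12B^\nu$, the quotients $\sigma_{n+1}/\rho_{n+1}$ and $\tau_{n+1}/\rho_{n+1}$ are those of index $n$ composed with $T_\nu$. By induction, there is $C_1$ such that for all $n\ge1$
\begin{equation}\label{eq:bounds}
\frac I{C_1}\le\frac{\sigma_n}{\rho_n}\le C_1I,\qquad\frac{|\tau_n|}{\rho_n}\le C_1k_n,\qquad\Big|\nabla\frac{\sigma_n}{\rho_n}\Big|+\frac1{k_n}\Big|\nabla\frac{\tau_n}{\rho_n}\Big|\le C_1\ell^{-n}.
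\end{equation}
Testing $\dv^2(\sigma_n-I)=0$ against $|x|^2$ gives $\int_{B_1}\tr\sigma_n=m|B_1|$. Hence
\begin{equation}\label{eq:mass}
\int_{B_1}\rho_n\dd x\le C_1|B_1| .
\end{equation}

Put $t=1/(2C_1^2)$ and
\[
\varepsilon_n=\frac t{k_n},\qquad a_n=\frac{\sigma_n+\varepsilon_n\tau_n}{\rho_n},\qquad L_n=\varepsilon_n^{-1/s}.
\]
Then (i) follows from \eqref{eq:bounds}. Moreover $|\nabla a_n|\le C\ell^{-n}$, while $L_n\ge C^{-1}\Gamma^{n/s}$. By \eqref{eq:gain}, (ii) holds for large $n$. Since $\rho_n=1$ on $\spt\phi$, identity \eqref{eq:key} becomes
\begin{equation}\label{eq:perturbed}
(a_n+\varepsilon_nI):D^2u_n=t\phi .
\end{equation}

\textit{Step 4. (The two ergodic constants)}\\
Let $V$ be smooth, with $V=0$ in $B_1$ and $V=|x|^2/2$ outside $B_2$. Let $\zeta\in C_0^\infty(B_2)$ equal $1$ on $B_1$. Define
\[
b=-\nabla V,\qquad\psi=\Delta(\zeta Q)+b\cdot\nabla(\zeta Q),\qquad f=t\phi+\psi .
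\]
Then $\psi=0$ in $B_1$ and $\int\psi e^{-V}=0$.

The field $\rho_na_n-I$ is supported in $B_1$ and has $\dv^2=0$. So the invariant probability of $a_n:D^2+b\cdot\nabla$ is $Z_n^{-1}\rho_ne^{-V}\dd x$, and $Z_n\le C$ by \eqref{eq:mass}. Therefore
\[
c(a_n,b,f)=t/Z_n\ge t/C .
\]
On the other hand, \eqref{eq:perturbed} gives
\[
(a_n+\varepsilon_nI):D^2(\zeta u_n)+b\cdot\nabla(\zeta u_n)=f+\varepsilon_n\Delta(\zeta Q).
\]
Integrating against the invariant probability of the operator on the left, we find $|c(a_n+\varepsilon_nI,b,f)|\le C\varepsilon_n\to0$. We obtain (iii) after multiplying $f$ by a constant and discarding finitely many $n$.
\end{proof}

\begin{remark}
For $m\ge3$, the exponent in Theorem \ref{thm:hessian} is also the best one valid for all ellipticity ratios. Let $p>\frac1{m+1}$. By \eqref{eq:cell}, we can choose $N$ so that $\Gamma_p:=h^p\ell^m\sum_\nu\beta_\nu>1$. Take $\cL=(\sigma_n/\rho_n):D^2$ and $\mu=\rho_n\dd x$. Then $\cL u_n=0$. The ellipticity ratio, $\mu(B_2)$ and $\sup_{B_2}|u_n|$ stay bounded, by \eqref{eq:bounds}, \eqref{eq:mass} and the maximum principle. But $\int_{B_1}|D^2u_n|^p\dd\mu\ge|B_1|\,\Gamma_p^n\to\infty$.
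\end{remark}

\begin{remark}
In Theorem \ref{thm:lower}, the two problems have the same drift, the same cost and the same derivatives of the diffusion. The right side of the continuity estimate in \cite[Section 3]{K} then reduces to $C\varepsilon_n^{1/2}$. So for $m\ge3$ its constant cannot be made structural, even if the square root is replaced by any other modulus of continuity.
\end{remark}

We end with a consequence for the stationary Fokker-Planck-Kolmogorov equation. Let $\mu$ and $\tilde\mu$ be the invariant probabilities of two linear operators satisfying (H1)--(H3). Applying Theorems \ref{thm:inv} and \ref{thm:upper} to all $f=\tilde f$ with $|f|\le1$ gives
\[
\|\mu-\tilde\mu\|_{TV}\le C\Big(L^{s_m}\sup|a-\tilde a|+\sup\frac{|b-\tilde b|}{\jx^\theta}\Big),
\]
with $C$ structural. By Theorem \ref{thm:lower}, for $m\ge3$ no smaller power of $L$ is valid for all ellipticity ratios.

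\end{document}
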